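# Video Distribution Under Multiple Constraints: A Short Proof Without the Skew

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server with $m$ budgets chooses video streams to transmit, and each user, subject to $m_c$ capacities of its own, receives some of the chosen streams. The objective is to maximize the total utility. Patt-Shamir and Rawitz gave an $O(n^2)$-time $O(mm_c\log(2\alpha m_c))$-approximation algorithm for this problem, where $n$ is the input length and $\alpha\ge 1$ is the local skew of the instance. We give a short, self-contained proof of a stronger statement: a deterministic algorithm achieves ratio $16(m+m_c+1)$, whatever the skew, using $O(n)$ arithmetic operations. The algorithm runs a known threshold rule at the server and at all users simultaneously, and then trims the result to make it feasible.

**Keywords:** Approximation Algorithms, Packing Constraints, Threshold Rules, Video Distribution.

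## 1 Introduction

In a multicast video system, the server pays for a stream once, however many users receive it. It pays in several resources, such as bandwidth, processing power and input ports, and each resource has a budget. The users have limited resources too, and they value the streams differently. The operator must therefore solve one packing problem at the server and another at every user. These problems are coupled, because the worth of a stream to the server depends on which users have room for it.

This model is due to Patt-Shamir and Rawitz [9]. It contains both Knapsack and Maximum Coverage, so one looks for approximate solutions. The main theorem of [9] obtains them from a greedy algorithm and two reductions. In this paper we show that a direct argument is shorter and gives a better bound.

### 1.1 Our Results

We use the problem definition of [9]. For a function $f$ on streams and a set $\mathcal C$ of streams, write $f(\mathcal C)=\sum_{S\in\mathcal C}f(S)$.

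**Multi-Budget Multi-Client Distribution (MMD)**

*Input:*

- A set $\mathcal S$ of streams, a set $U$ of users, and integers $m,m_c\ge1$.
- Costs $c_i(S)\ge0$ and budgets $B_i\in[0,\infty]$, for $1\le i\le m$.
- For each user $u$, loads $k^u_j(S)\ge0$ and capacities $K^u_j\in[0,\infty]$, for $1\le j\le m_c$.
- For each user $u$, utilities $w_u(S)\ge0$.

As in [9], the input satisfies $c_i(S)\le B_i$ for all $i$ and $S$, and $k^u_j(S)\le K^u_j$ for all $j$ whenever $w_u(S)>0$.

*Output:* an assignment $A$, giving each user $u$ a set $A(u)\subseteq\mathcal S$, that is feasible in the following sense:

- *Server constraints:* $c_i\big(\bigcup_u A(u)\big)\le B_i$ for all $i$.
- *User constraints:* $k^u_j(A(u))\le K^u_j$ for all $u$ and $j$.

The objective is to maximize $w(A)=\sum_u w_u(A(u))$. We denote the optimum by $\mathrm{OPT}$ and the input length by $n$.

**Theorem 1.1.** *There is a deterministic algorithm that, given any* MMD *instance, uses $O(n)$ arithmetic operations and comparisons and returns a feasible assignment $A$ with*
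$$\mathrm{OPT}\le 16\,(m+m_c+1)\cdot w(A).$$
*If the finite input numbers are integers bounded by a polynomial in $n$, then all operations are on $O(\log n)$-bit integers.*

The main theorem of Patt-Shamir and Rawitz [9, Theorem 1.1] gives ratio $O(mm_c\log_2(2\alpha m_c))$ in time $O(n^2)$. Here the *local skew* $\alpha\ge1$ is the largest factor by which $w_u(S)/k^u_j(S)$ varies, for fixed $u$ and $j$, over the streams with $w_u(S)>0$. Since
$$m+m_c+1\;\le\;3mm_c\;\le\;3mm_c\log_2(2\alpha m_c),$$
Theorem 1.1 implies their theorem in full. It also removes the logarithm, replaces the product $mm_c$ by a sum, and lowers the running time to linear. A standard reduction shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $O((m+m_c)^{1-\varepsilon})$ for a fixed $\varepsilon>0$ (Section 3.2).

The second result of [9], an online algorithm for streams with small costs and loads, is a separate theorem and is not treated here.

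### 1.2 Previous work

The only earlier proof of the main theorem that we know of is the original one. It has three stages:

1. The normalized constraints of the server, and of each user, are summed into one. Solutions are later decomposed to recover feasibility, at a loss of $O(mm_c)$.
2. User–stream pairs are classified by their ratio of utility to load, at a loss of $O(\log(2\alpha m_c))$.
3. Each class is solved by a greedy algorithm in the style of Khuller, Moss and Naor [6], whose output is then repaired at the server and at the users.

We keep the idea of merging normalized constraints, taking their maximum instead of their sum. The classification, the induction that analyzes the greedy algorithm, and the decomposition into $O(m)$ and $O(m_c)$ pieces are not needed.

Our main tool comes from linear-time submodular maximization. It is the following rule: accept an element if its gain per unit of budget is at least the total value accepted so far, and in the end keep only the most recent elements. Kuhnle [5] used this rule for a cardinality constraint, and Li, Feldman, Kazemi and Karbasi [7, Section 3.1] used it for a knapsack constraint. A related threshold appears in the preemptive algorithm of Buchbinder, Feldman and Schwartz [3]. Our Lemma 2.1 is the argument of [7, Lemma 3.4 and Corollary 3.5] for additive values, and our Lemma 3.1 is a two-level version of [7, Observation 3.3]. We prove both in full.

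Testing a stream first at the users and then at the server also has precedents. The online algorithm of [9, Section 5] selects a set of users for each stream using the exponential prices of Awerbuch, Azar and Plotkin [1], but it requires small streams. Two-stage submodular maximization [2] has a similar two-level structure under cardinality constraints, and Mitrovic et al. [8] give a threshold-based streaming algorithm for it.

What we add is the observation that the rule of [5, 7] can run at both levels at once. Its invariant survives the deletion of streams, so the server can be repaired without spoiling the subsequent repair of the users. Moreover, the losses due to the number of constraints at the two levels add up rather than multiply.

### 1.3 Solution overview and paper organization

The algorithm has two phases.

1. One pass over the streams builds a tentative assignment. It may be infeasible, but its utility is at least $\mathrm{OPT}/(m+m_c+1)$.
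2. The assignment is trimmed at the server and then at the users. Each of these two steps keeps at least a quarter of the utility.

Section 2 describes trimming. Section 3 gives the algorithm, proves Theorem 1.1, and discusses tightness.

## 2 Trimming at a Single Party

**Preliminaries.** A *party* is the server or a user. A set of streams *fits* a party if it satisfies all of that party's constraints. Deliveries of zero utility can be dropped from any assignment, so at user $u$ we consider only streams with $w_u(S)>0$. With this convention, a single stream always fits.

The *size* of a stream at the server and at user $u$ is, respectively,
$$c(S)=\max_i\frac{c_i(S)}{B_i}\qquad\text{and}\qquad k^u(S)=\max_j\frac{k^u_j(S)}{K^u_j}.$$
A constraint whose bound is $0$ or $\infty$ cannot be violated by the streams under consideration, and we take its term to be $0$. If a party has $d$ constraints and size function $s$, then
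$$s(\mathcal C)\le d\ \text{ if $\mathcal C$ fits,}\qquad s(\mathcal C)>1\ \text{ if $\mathcal C$ does not fit.}\tag{1}$$
For the first inequality, bound each maximum from above by the sum of its $d$ terms. For the second, bound it from below by the term of a violated constraint.

Fix an arbitrary order of $\mathcal S$ for the rest of the paper. Given a party with size function $s$, and values $v(S)\ge0$, call a set $\mathcal C$ *growing* if
$$v(S)\;\ge\; s(S)\cdot v\big(\{S'\in\mathcal C: S'\text{ precedes }S\}\big)\qquad\text{for every }S\in\mathcal C.\tag{2}$$
Deleting streams from $\mathcal C$ can only decrease the right-hand side. Hence *every subset of a growing set is growing*.

**Procedure Trim.** If $\mathcal C$ fits the party, return $\mathcal C$. Otherwise, let $\mathcal R$ be the shortest suffix of $\mathcal C$ that does not fit, and let $F$ be the first stream of $\mathcal R$. Return whichever of $\{F\}$ and $\mathcal R\setminus\{F\}$ has the larger value.

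**Lemma 2.1.** *If $\mathcal C$ is growing, then* **Trim** *returns a subset of $\mathcal C$ that fits the party and has value at least $v(\mathcal C)/4$.*

*Proof.* We may assume that $\mathcal C$ does not fit. The set $\{F\}$ fits because it is a single stream, and $\mathcal R\setminus\{F\}$ fits by the choice of $\mathcal R$. Every stream of $\mathcal C\setminus\mathcal R$ precedes every stream of $\mathcal R$. Summing (2) over $\mathcal R$ and then using (1), we get
$$v(\mathcal R)\;\ge\; s(\mathcal R)\cdot v(\mathcal C\setminus\mathcal R)\;\ge\; v(\mathcal C\setminus\mathcal R).$$
So $v(\mathcal R)\ge v(\mathcal C)/2$, and the returned set has value at least $v(\mathcal R)/2$. ∎

## 3 Multiple Budgets and Multiple Users

### 3.1 Algorithm Admit-and-Trim

The algorithm maintains a set $\mathcal L$ of admitted streams and a tentative assignment $D$. A user asks for a stream if adding it keeps the user's set $D(u)$ growing. The server values the stream at its total utility to the users who ask for it, and admits it if this keeps $\mathcal L$ growing.

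**Algorithm 1 – Admit-and-Trim**

1. Set $\mathcal L\leftarrow\emptyset$, and $D(u)\leftarrow\emptyset$ for every $u$.
2. For each stream $S$, in order:
   - (a) $U_S\leftarrow\{u:\ w_u(S)>0\text{ and }w_u(S)\ge k^u(S)\cdot w_u(D(u))\}$.
   - (b) $v(S)\leftarrow\sum_{u\in U_S}w_u(S)$.
   - (c) If $v(S)\ge c(S)\cdot v(\mathcal L)$, add $S$ to $\mathcal L$ and to $D(u)$ for every $u\in U_S$.
3. $\mathcal T\leftarrow\mathbf{Trim}(\mathcal L)$, at the server, with values $v$.
4. For every $u$: $A(u)\leftarrow\mathbf{Trim}(D(u)\cap\mathcal T)$, at user $u$, with values $w_u$.
5. Return $A$.

**Complexity Analysis.** Computing the sizes takes a constant number of operations per cost or load in the input. If we maintain the totals $v(\mathcal L)$ and $w_u(D(u))$, Step 2 takes a constant number per stream and per utility in the input. Each party runs **Trim** once. It is a backward scan with one running total per constraint, so it reads each of the party's costs or loads at most once. The overall number of operations is therefore $O(n)$.

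Each size is stored as a quotient of two input numbers (or as $0$), and quotients are compared by cross-multiplication. Every number computed is then a sum of input numbers or a product of two such sums. For polynomially bounded integer inputs, these numbers have $O(\log n)$ bits.

**Performance Analysis.** From now on, $\mathcal L$ and $D$ denote their values at the end of Step 2. An admitted stream $S$ lies in $D(u)$ exactly when $u\in U_S$. Therefore
$$v(\mathcal C)=\sum_u w_u(D(u)\cap\mathcal C)\qquad\text{for every }\mathcal C\subseteq\mathcal L.\tag{3}$$
In particular, $v(\mathcal L)=w(D)$.

**Lemma 3.1.** $\mathrm{OPT}\le(m+m_c+1)\cdot w(D)$.

*Proof.* Let $A^*$ be an optimal assignment with no deliveries of zero utility, and let $\mathcal S^*=\bigcup_uA^*(u)$. The deliveries of a stream $S$ to users in $U_S$ are worth at most $v(S)$ in total, so
$$\mathrm{OPT}\;\le\; v(\mathcal L)\;+\;v(\mathcal S^*\setminus\mathcal L)\;+\;\sum_u\ \sum_{S\in A^*(u):\,u\notin U_S}w_u(S).$$
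The totals used in the tests of Step 2 never decrease, so a failed test also fails with the final totals. That is, $v(S)\le c(S)\,v(\mathcal L)$ for every $S\notin\mathcal L$, and $w_u(S)\le k^u(S)\,w_u(D(u))$ for every term of the double sum. It follows that
$$\mathrm{OPT}\;\le\; v(\mathcal L)+c(\mathcal S^*)\,v(\mathcal L)+\sum_uk^u(A^*(u))\,w_u(D(u)).$$
Since $A^*$ is feasible, (1) gives $c(\mathcal S^*)\le m$ and $k^u(A^*(u))\le m_c$. The right-hand side is thus at most $(1+m+m_c)\,w(D)$. ∎

*Proof of Theorem 1.1.* By Step 2(c), $\mathcal L$ is growing at the server with values $v$. By Step 2(a), $D(u)$ is growing at user $u$ with values $w_u$, and hence so is its subset $D(u)\cap\mathcal T$. Lemma 2.1 therefore applies to every call of **Trim**.

Each $A(u)$ fits $u$ and is contained in $\mathcal T$, which fits the server. So $A$ is feasible. Using Lemma 2.1 at the users, identity (3), Lemma 2.1 at the server, and finally Lemma 3.1, we obtain
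$$w(A)\;\ge\;\frac14\sum_uw_u(D(u)\cap\mathcal T)\;=\;\frac{v(\mathcal T)}4\;\ge\;\frac{v(\mathcal L)}{16}\;=\;\frac{w(D)}{16}\;\ge\;\frac{\mathrm{OPT}}{16(m+m_c+1)}.$$
The bounds on the number of operations and on the operand lengths were shown above. ∎

### 3.2 Tightness of Theorem 1.1

This subsection is not needed for the proof. It uses the standard encoding of Independent Set as a packing problem (see, e.g., [4]).

Let $G$ be a graph on $\{1,\dots,d\}$. Take one user and streams $S_1,\dots,S_d$, each of utility $1$. Create $d$ constraints, each with bound $d$. In constraint $i$, stream $S_j$ has coefficient $d$ if $j=i$, coefficient $1$ if $j$ is adjacent to $i$, and coefficient $0$ otherwise. Give these constraints to either the server or the user, and give the other party one constraint with an infinite bound. In both cases $m+m_c=d+1$.

Choosing adjacent vertices $i$ and $j$ puts at least $d+1$ on constraint $i$. An independent set puts exactly $d$ on constraint $i$ if it contains $i$, and at most $d-1$ otherwise. The feasible assignments are therefore precisely the independent sets of $G$. This has two consequences.

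First, if $G$ has no edges then $\mathrm{OPT}=d$. Every stream has size $1$ at the constrained party, so Step 2 assigns at most two streams to the user. The ratio of Algorithm 1 is then at least $d/2$, which shows that our analysis is tight up to a constant factor.

Second, Zuckerman [10] proved that for every fixed $\delta>0$ it is NP-hard to approximate the maximum clique, or equivalently the maximum independent set, of a $d$-vertex graph within $d^{1-\delta}$. Taking $\delta=\varepsilon/2$, we see that MMD has no polynomial-time $O((m+m_c)^{1-\varepsilon})$-approximation for any fixed $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$.
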